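# Projection onto the Second-Order Feasibility Cone: Relative Accuracy at Sublinear Amortized Cost per Doubling of Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Euclidean projection of a point onto the cone $\mathcal F=\{y\in\mathbb R^n:\|My\|\le g^Ty\}$, where $M$ is $m\times n$. For a regular cone and a unit vector, Belloni and Freund use a spectral decomposition to reach an additive duality gap $\sigma$ in $O(mn^2+n\ln\ln(1/\sigma)+n\ln\ln(1/\tau))$ operations, where $\tau$ is the smaller of the widths of $\mathcal F$ and its dual. We give a deterministic algorithm that, in exact real arithmetic with square roots, takes
$$O\Big((m+n)n^{\omega-1}+\frac{n}{\ln n}\ln\ln(1/\sigma)\Big)$$
operations, where $\omega>2$ is an admissible exponent for matrix multiplication. Doubling the number of correct digits thus costs $O(n/\ln n)$ amortized operations, which is less than one Newton step. The output is exactly feasible, and $\sigma$ bounds the *relative* errors in the projection, the dual solution and the optimal value. No regularity or spectral decomposition is needed, and the bound is independent of the data. For axes-aligned cones we obtain $O(n(\ln\ln(1/\sigma))^{2/3}+(n/\ln n)\ln\ln(1/\sigma))$. We also show that in this model $\Omega(\ln\ln(1/\sigma))$ operations are necessary already for $n=3$.

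## 1 Introduction and Main Results

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$-th coordinate vector, and $K^*=\{z:z^Ty\ge0\text{ for all }y\in K\}$ is the dual of a cone $K$. An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. Algorithms are finite programs with rational constants, in which real numbers affect control only through comparisons. We fix $\omega\in(2,3]$ such that two $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations; for instance, $\omega=2.372$ is admissible [17].

Let $n\ge2$, $M\in\mathbb R^{m\times n}$ and $g\in\mathbb R^n$. The second-order feasibility cone is
$$\mathcal F:=\{y\in\mathbb R^n:\|My\|\le g^Ty\}.$$
For a given $x\in\mathbb R^n$ we study the projection problem and its dual:
$$\mathcal P:\ t^*=\min\{\|y-x\|:y\in\mathcal F\},\qquad \mathcal D:\ t^*=\max\{-x^Tz:\|z\|\le1,\ z\in\mathcal F^*\}.\tag{1}$$
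The re-scaled perceptron algorithm [3] solves $\mathcal D$ as a subroutine. Let $y^*$ be the solution of $\mathcal P$. When $t^*>0$, the solution of $\mathcal D$ is $z^*=(y^*-x)/t^*$. We take a tolerance $\sigma\in(0,1/16]$ and write
$$\ell:=\ln\ln(1/\sigma).$$

The closest earlier result is Theorem 2 of Belloni and Freund [2]. It assumes that $\mathcal F$ is regular (it has an interior and contains no line), that $\|x\|=1$, and that a spectral decomposition of $M^TM-gg^T$ can be had in $O(mn^2)$ operations. It produces feasible solutions of (1) with duality gap at most $\sigma$ in
$$O\big(mn^2+n\ell+n\ln\ln(1/\min\{\tau_{\mathcal F},\tau_{\mathcal F^*}\})\big)\tag{2}$$
operations, where $\tau_K$ is the width of $K$. The method extends Ye's combination of binary search and Newton's method for the trust region problem [19]. Among related methods, Zhang and Yang [20] apply bisection and Newton steps to second-order cone complementarity problems, at $O(n^2)$ operations per step. First-order methods for quadratic programs with one constraint, such as [18], exploit sparsity, but their bounds are polynomial in the inverse accuracy and depend on the conditioning.

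The term $n\ell$ in (2) comes from $O(\ell)$ evaluations of a rational function of degree $O(n)$. An iteration that uses $k$ evaluations at once can have order $k$, which divides the number of rounds by $\ln k$. However, FFT-based evaluation at $k$ points takes order $n\ln k$ operations, and this cancels the gain. Our first result removes the factor $\ln k$ by preprocessing.

**Theorem 1** *Let $k\ge2$, and let $P$ be a real polynomial of degree less than $k^3$. After $O(k^3\ln^2k)$ operations on its coefficients, the values of $P$ at any $k$ distinct real points can be computed in $O(k^3)$ operations in total. The points need not be known during the preprocessing.*

So a polynomial of degree $n$ can be evaluated at about $n^{1/3}$ points for the price, up to a constant, of one use of Horner's rule. We apply this to (1) under a stronger notion of accuracy than that of [2].

**Definition 1** *A pair $(y,z)$ is a $\sigma$-solution of (1) if $y\in\mathcal F$, $z\in\mathcal F^*$, $\|z\|\le1$,*
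$$\|y-x\|+x^Tz\le\sigma t^*,\qquad \|y-y^*\|\le\sigma\min\{\|y^*\|,t^*\},$$
*and, when $t^*>0$, also $\|z-z^*\|\le\sigma$.*

Since $t^*\le\|x\|$, a $\sigma$-solution has duality gap at most $\sigma$ when $\|x\|=1$. It remains informative when $x$ is arbitrarily close to $\mathcal F$ or to $-\mathcal F^*$. Our main result is:

**Theorem 2** *For arbitrary $(M,g)$ and $x$, a $\sigma$-solution of (1) can be computed deterministically in*
$$O\Big((m+n)n^{\omega-1}+\frac{n}{\ln n}\,\ell\Big)$$
*operations. The implied constant depends only on the matrix multiplication routine.*

A regular cone has $m\ge n-1$. Compared with (2), the first term therefore falls to $mn^{\omega-1}$, the second is divided by $\ln n$, and the third disappears. We know of no earlier bound for (1) whose accuracy term is $o(n\ell)$.

For dense data, the matrix term dominates unless $\sigma$ is extremely small. The next result treats two settings in which that term is smaller or absent.

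**Theorem 3**

*(i) After $O((m+n)n^2)$ operations on $(M,g)$ alone, a $\sigma$-solution for any $x$ and $\sigma$ can be computed in $O(n^2+n\ell/\ln n)$ operations.*

*(ii) Suppose that $\mathcal F=\{y:(\sum_{i<n}\lambda_iy_i^2)^{1/2}\le\sqrt\mu\,y_n\}$, with $\lambda_i\ge0$ and $\mu>0$ given. Then a $\sigma$-solution can be computed in $O(n\ell^{2/3}+n\ell/\ln n)$ operations.*

Part (ii) is the problem that remains in [2] after passing to the eigenbasis. Its bound is $o(n\ell)$ whenever $n$ and $\ell$ both tend to infinity, at any relative rates. Finally, the double logarithm cannot be avoided, even for additive accuracy.

**Theorem 4** *There is an instance of (1) with integer data, $n=3$ and $\mathcal F$ regular, with the following property. Any algorithm that returns, for each input $\sigma$, feasible solutions with duality gap at most $\sigma$ performs $\Omega(\ell)$ operations as $\sigma\to0$.*

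**Remark 1 Scope.** All bounds count exact operations. We make no claim about bit complexity or floating-point stability. Theorem 4 concerns only the dependence on $\sigma$, and we do not know whether the coefficient $n/\ln n$ is optimal.

**Remark 2 Sources of the techniques.** The proof of Theorem 1 combines the baby-step giant-step splitting of Paterson and Stockmeyer [14] with two devices from multivariate evaluation: substituting interpolating polynomials for coordinates [13], and restricting a multivariate encoding of a polynomial to a curve [4, 10]. Inverse interpolation [16] and Graeffe's root squaring are classical. The resolvent parametrization in Section 3 is that of [2], and our Case 2 adapts the treatment of the "hard case" by Moré and Sorensen [11]. Theorem 4 is in the spirit of Renegar's lower bound for polynomial zeros [15].

Section 2 proves Theorem 1 and derives two root-finding tools. Section 3 gives the algorithm and proves Theorems 2 and 3, apart from one proposition whose proof occupies Section 4. Section 5 proves Theorem 4.

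## 2 Proofs of Evaluation and Root-Finding Results

Polynomials of degree at most $d$ can be multiplied in $O(d\ln d)$ operations, and evaluated at $O(d)$ points in $O(d\ln^2d)$ operations [8, Chapters 8 and 10]. The required roots of unity have order a power of two, so they are obtained with square roots.

**Proof of Theorem 1:** Group the coefficients of $P$ so that
$$P(t)=\sum_{i,j=0}^{k-1}P_{ij}(t)\,t^{ki}\,t^{k^2j},\qquad \deg P_{ij}<k.$$
The preprocessing stores $P_{ij}(a)$ for $a=1,\dots,3k$. This takes $O(k\ln^2k)$ operations for each of the $k^2$ pairs $(i,j)$.

Given distinct $t_1,\dots,t_k$, let $U_i$ and $V_j$ be the polynomials of degree less than $k$ with $U_i(t_l)=t_l^{ki}$ and $V_j(t_l)=t_l^{k^2j}$ for all $l$. Then
$$R:=\sum_{i,j}P_{ij}U_iV_j$$
has degree less than $3k$, and $R(t_l)=P(t_l)$ for all $l$.

The required powers of the $t_l$ cost $O(k^2)$ operations. By Newton's interpolation formula, each of the $2k$ polynomials $U_i,V_j$ is constructed and evaluated at $1,\dots,3k$ in $O(k^2)$ operations. Using the stored values, each of $R(1),\dots,R(3k)$ then costs $O(k^2)$. Interpolating $R$ and evaluating it at the $t_l$ costs a further $O(k^2)$. The total is $O(k^3)$. ■

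A *$k$-batch* is an evaluation of a function at no more than $k$ distinct real points, chosen together.

**Lemma 1** *Let $k\ge4$ and $0<\delta\le1/16$. Let $h$ be analytic near the closed disc $|\zeta-s^*|\le\rho$, where $s^*$ is real, and let $h$ be real on the real axis. Suppose that $h(s^*)=0$, $h'(s^*)\ne0$, and*
$$|h'(\zeta)/h'(s^*)-1|\le1/2\quad\text{on the disc}.$$
*Given $\rho$ and a real $\hat s$ with $|\hat s-s^*|\le\rho/32$, one can compute $s\in[s^*,s^*+\delta\rho]$ with $O(1+\ln\ln(1/\delta)/\ln k)$ $k$-batches for $h$ and $O(k^2)$ further operations per batch.*

**Proof:** The method below is unchanged when $h$ is scaled, so assume $h'(s^*)=1$. Since $\operatorname{Re}h'>0$ on the disc, $h$ is injective there. Also $|h(\zeta)-(\zeta-s^*)|\le|\zeta-s^*|/2$. By Rouché's theorem, $h$ has an analytic inverse $\phi$ on $|u|<\rho/2$, with $|\phi(u)-s^*|<\rho$.

Suppose that $|\hat s-s^*|\le\theta\rho/16$ for a known $\theta\le1/2$. Initially this holds with $\theta=1/2$. Evaluate $h$ at
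$$s_j:=\hat s+\frac{j\theta\rho}{16k},\qquad j=1,\dots,k.$$
The values $u_j:=h(s_j)$ are distinct and satisfy $|u_j|\le3\theta\rho/16$. Let $\hat s^+$ be the value at $0$ of the polynomial of degree less than $k$ that takes the value $s_j$ at $u_j$. It is computed in $O(k^2)$ operations.

Hermite's remainder formula, applied to $\phi-s^*$ on circles whose radii increase to $\rho/2$, gives
$$|s^*-\hat s^+|=\Bigg|\frac1{2\pi i}\oint\frac{\phi(u)-s^*}{u}\prod_{j=1}^k\frac{-u_j}{u-u_j}\,du\Bigg|\le\rho\Big(\frac{3\theta/16}{1/2-3/32}\Big)^k\le\rho\Big(\frac\theta2\Big)^k\le\frac{\theta^k\rho}{16}.$$
Thus one batch replaces $\theta$ by $\theta^k$, and after $T$ batches $\theta=2^{-k^T}$. Once $\theta\le\delta$, return $\hat s+\theta\rho/16$. ■

**Lemma 2** *Let $P\ne0$ be a given polynomial of degree at most $n$ with only real roots. Suppose that at most one root, counted with multiplicity, is positive. Let $0<\delta\le1/16$. In $O(n^2+(n/\ln n)\ln\ln(1/\delta))$ operations one can decide whether $P$ has a positive root $r$ and, if so, compute a number in $[r,(1+\delta)r]$.*

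**Proof:** Remove the roots at zero and make $P$ monic. A positive root exists exactly when $P(0)<0$. In that case, for $t>0$, the sign of $P(t)$ is that of $t-r$.

Order the roots so that $|r_1|\ge\dots\ge|r_d|>0$. The coefficients of $P(t)P(-t)$ give the elementary symmetric functions $E_j$ of $r_1^2,\dots,r_d^2$, with $E_0=1$. They satisfy
$$r_1^2\cdots r_j^2\le E_j\le2^nr_1^2\cdots r_j^2.$$
Hence $c_j:=\sqrt{E_j/E_{j-1}}$ is within a factor $2^{n/2}$ of $|r_j|$. So $P$ changes sign on at least one of the intervals $[2^{-n}c_j,2^nc_j]$, and any such interval contains $r$. Starting from it, $O(n)$ bisections give $a$ with $a\le r\le a+a/(256n)$. The work so far is $O(n^2)$.

Put $\rho:=a/(8n)$. We have
$$\frac{P(\zeta)}{P'(r)}=(\zeta-r)\prod_{r_i\ne r}\Big(1+\frac{\zeta-r}{r-r_i}\Big),\qquad r-r_i>r.$$
For $|\zeta-r|\le\rho$, differentiating and bounding each factor gives
$$\Big|\frac{P'(\zeta)}{P'(r)}-1\Big|\le\Big(1+\frac1{8n}\Big)^n\Big(1+\frac18\Big)-1<\frac12.$$
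Apply Lemma 1 with $\hat s=a$ and $k=\max\{4,\lceil(n+1)^{1/3}\rceil\}$. By Theorem 1, after $O(n\ln^2n)$ operations each batch costs $O(n)$. ■

## 3 An Algorithm for Solving (1) to Relative Accuracy

### 3.1 Basic Properties of (1) and Certificates

Let $A:=M^TM-gg^T$. Then $y^TAy\le0$ if and only if $y\in\mathcal F\cup-\mathcal F$. Since $A$ is positive semidefinite on $g^\perp$, it has at most one negative eigenvalue. For regular cones, the following facts are part of Theorem 1 of [2].

**Proposition 1**

*(i) If $y\in\mathcal F$, then $-Ay\in\mathcal F^*$.*

*(ii) If $A$ has a negative eigenvalue $-\mu$, then it has a corresponding unit eigenvector $q\in\mathcal F\cap\mathcal F^*$. Moreover, $y^TAy\le0$ and $q^Ty>0$ imply $y\in\mathcal F$.*

**Proof:** For $y,y'\in\mathcal F$ we have $-y'^TAy=(g^Ty')(g^Ty)-(My')^T(My)\ge0$, which is (i). For (ii), $q^TAq<0$, so the sign of $q$ can be chosen to give $q\in\mathcal F$. Then $\mu q=-Aq\in\mathcal F^*$. Hence $q^Ty>0$ excludes $y\in-\mathcal F$. ■

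Put $v^*:=y^*-x$. By Moreau's decomposition, $(y^*,v^*)$ is the unique orthogonal pair in $\mathcal F\times\mathcal F^*$ with difference $x$. The vector $v^*$ is the projection of $-x$ onto $\mathcal F^*$, so both $y^*$ and $v^*$ are nonexpansive functions of $x$.

Set $\varepsilon:=\sigma/8$. Call $(y,v)\in\mathcal F\times\mathcal F^*$ a *certificate* if
$$\|y-v-x\|\le\varepsilon N\quad\text{and}\quad y^Tv\le\varepsilon^2N^2,\qquad\text{where }N:=\min\{\|y\|,\|v\|\}.$$

**Proposition 2** *Let $(y,v)$ be a certificate. Put $z:=v/\|v\|$, or $z:=0$ if $v=0$. Then $(y,z)$ is a $\sigma$-solution.*

**Proof:** If $N=0$, then $(y,v)=(y^*,v^*)$ and the claim is immediate. Suppose $N>0$. Let $(y',v')$ be the Moreau pair of $x':=y-v$. Then $y-y'=v-v'$, and so
$$\|y-y'\|^2=(y-y')^T(v-v')=y^Tv-y^Tv'-y'^Tv\le\varepsilon^2N^2.$$
By nonexpansiveness, $\|y-y^*\|$ and $\|v-v^*\|$ are at most $2\varepsilon N$. It follows that $N^*:=\min\{\|y^*\|,t^*\}\ge N/2$, so both errors are at most $4\varepsilon N^*$. Hence $\|z-z^*\|\le2\|v-v^*\|/t^*\le8\varepsilon$. Finally,
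$$\|y-x\|+x^Tz\le2\|x'-x\|+\frac{y^Tv}{\|v\|}\le3\varepsilon N\le6\varepsilon t^*.\qquad■$$

### 3.2 The Four Cases

We construct a certificate in each of four cases. The cost of recognizing and handling them is counted in Section 3.3.

**Case 1: $A$ is positive semidefinite.** Here $\mathcal F=\{y\in\ker A:g^Ty\ge0\}$. Let $x_0$ and $g_0$ be the orthogonal projections of $x$ and $g$ onto $\ker A$. If $g_0^Tx_0\ge0$, then $y^*=x_0$. Otherwise $y^*=x_0-(g_0^Tx_0/\|g_0\|^2)g_0$. The pair $(y^*,y^*-x)$ is a certificate.

In the remaining cases $A$ has eigenvalues $\lambda_1,\dots,\lambda_{n-1}\ge0$ and $-\mu<0$. Let $x_1,\dots,x_{n-1}$ and $\xi:=q^Tx$ be the coordinates of $x$ in an orthonormal eigenbasis. Except in Theorem 3(ii), these quantities are used only in the analysis.

For $\gamma>0$ with $\gamma\mu\ne1$, define
$$B_\gamma:=(I+\gamma A)^{-1},\qquad y_\gamma:=B_\gamma x,\qquad v_\gamma:=-\gamma Ay_\gamma=y_\gamma-x.$$
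If $y_\gamma\in\mathcal F$, then $v_\gamma\in\mathcal F^*$ by Proposition 1. The inner product of these vectors is a quadratic form in $x$:
$$\Gamma_\gamma(x):=y_\gamma^Tv_\gamma=-\gamma y_\gamma^TAy_\gamma=\kappa\xi^2-S(x),\tag{3}$$
where
$$\kappa:=\frac{\gamma\mu}{(1-\gamma\mu)^2},\qquad S(x):=\sum_{i<n}\frac{\gamma\lambda_ix_i^2}{(1+\gamma\lambda_i)^2}\le\frac{\|x\|^2}4.$$

Let $\nu:=1$ in the setting of Theorem 3(ii), and $\nu:=n$ otherwise. Put $\eta:=\varepsilon/(50\nu)$. Suppose that we have computed $\bar\mu\in[\mu,(1+\eta)\mu]$, and define
$$\gamma_0:=\frac{1-\eta}{\bar\mu},\qquad\gamma_1:=\frac{1+\eta}{(1-\eta)\bar\mu}.$$
Then $\gamma_0\mu<1<\gamma_1\mu$. Both values satisfy $|1-\gamma\mu|\le3\eta$, and therefore
$$\tfrac12\le\gamma\mu\le2,\qquad\kappa\ge\frac1{18\eta^2}.\tag{4}$$

**Case 2: $\Gamma_\gamma(x)\le0$ for some $\gamma\in\{\gamma_0,\gamma_1\}$.** Fix this $\gamma$ and drop it from the notation. We need a unit vector $u$ with
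$$\Gamma(u)\ge\kappa/(2\nu).\tag{5}$$
In the setting of Theorem 3(ii), take $u=q=e_n$. Otherwise, (3) and (4) give $\sum_j\Gamma(e_j)\ge\kappa-n/4\ge\kappa/2$, so we take the $e_j$ that maximizes $\Gamma(e_j)$. Since $(Bu)^TA(Bu)<0$, we have $g^TBu\ne0$. Choose the sign of $u$ so that $g^TBu>0$.

Because $\Gamma(x)\le0<\Gamma(u)$, the quadratic equation $\Gamma(x+\alpha u)=0$ has real roots. Let $\alpha$ be the larger one.

**Proposition 3** *The vectors $y:=B(x+\alpha u)$ and $v:=-\gamma Ay$ form a certificate.*

**Proof:** For $\alpha'>\alpha$ we have $\Gamma(x+\alpha'u)>0$, so $g^TB(x+\alpha'u)\ne0$. This quantity is positive for large $\alpha'$. By continuity it is positive for all $\alpha'>\alpha$, and $g^Ty\ge0$. Since $y^TAy=0$, we get $y\in\mathcal F$, $v\in\mathcal F^*$ and $y^Tv=0$. Also $y-v=x':=x+\alpha u$. It remains to bound $|\alpha|$.

Put $c:=\sqrt\kappa\,|q^Tx'|=\sqrt{S(x')}$. As $\sqrt S$ is a seminorm,
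$$\sqrt\kappa\,|\xi|\le\sqrt{S(x)}\le c+|\alpha|/2.$$
By (5), $(q^Tu)^2\ge1/(2\nu)$. Together with (4), this gives
$$\frac{8|\alpha|}{\varepsilon}\le|\alpha|\sqrt{\frac{\kappa}{2\nu}}\le\sqrt\kappa\,|q^Tx'-\xi|\le2c+\frac{|\alpha|}2.$$
Hence $|\alpha|\le\varepsilon c/3$. Finally, $c^2=(q^Ty)(q^Tv)$ and $q^Tv=\gamma\mu\,q^Ty$, so $c^2\le2N^2$ by (4). Therefore $|\alpha|\le\varepsilon N$. ■

From now on, $\Gamma_{\gamma_0}(x)>0$ and $\Gamma_{\gamma_1}(x)>0$. Then $\xi\ne0$ by (3). We have $y_{\gamma_0}^TAy_{\gamma_0}<0$ and $q^Ty_{\gamma_0}=\xi/(1-\gamma_0\mu)$. So, by Proposition 1, the sign of $\xi$ is the sign of the computable number $g^Ty_{\gamma_0}$. The following notation, with a parameter $s\in(0,p)$, treats both signs together.

| | $p$ | $\tilde p$ | $\gamma$ | $w=w(s)$ | $\mathcal I$ | $b_i$ |
|---|---|---|---|---|---|---|
| $\xi>0$ | $1/\mu$ | $1/\bar\mu$ | $s$ | $-v_\gamma$ | $\{i<n:\lambda_i>0\}$ | $1/\lambda_i$ |
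| $\xi<0$ | $\mu$ | $\bar\mu/(1+\eta)$ | $1/s$ | $y_\gamma$ | $\{1,\dots,n-1\}$ | $\lambda_i$ |

In both rows, $\tilde p\le p$, $q^Ty_\gamma>0$, and $\{y_\gamma,-v_\gamma\}=\{w,x-w\}$. The eigenbasis coordinates of $w$ are
$$w_i=\frac{sx_i}{s+b_i}\quad(i\in\mathcal I),\qquad q^Tw=-\frac{s\xi}{p-s},$$
and the others are zero. Define
$$J(s):=\frac{x^Tw}s=\sum_{i\in\mathcal I}\frac{x_i^2}{s+b_i}-\frac{\xi^2}{p-s},\qquad H(s):=(sJ(s))'=\sum_{i\in\mathcal I}\frac{b_ix_i^2}{(s+b_i)^2}-\frac{p\xi^2}{(p-s)^2}.$$
Both functions decrease strictly to $-\infty$ on $(0,p)$. A coordinatewise calculation gives
$$y_\gamma^Tv_\gamma=-sH(s)=\|w\|^2-sJ(s).\tag{6}$$
The value $s=(1-\eta)\tilde p$ corresponds to $\gamma_0$ in the first row and to $\gamma_1$ in the second. Thus
$$H((1-\eta)\tilde p)<0.\tag{7}$$

**Case 3: $J$ has no zero in $(0,p)$.** Then $J<0$ on this interval. Let $s\downarrow0$.

If $\xi>0$, we obtain $\sum_{i<n}\lambda_ix_i^2\le\mu\xi^2$. So $x\in\mathcal F$, and $(x,0)$ is a certificate.

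If $\xi<0$, we obtain $x_i=0$ whenever $\lambda_i=0$, and $\sum_{\lambda_i>0}x_i^2/\lambda_i\le\xi^2/\mu$. Hence $x=Ay^\circ$ for some $y^\circ$ with $(y^\circ)^TAy^\circ\le0$ and $q^Ty^\circ=-\xi/\mu>0$. Proposition 1 gives $y^\circ\in\mathcal F$ and $-x\in\mathcal F^*$. So $(0,-x)$ is a certificate.

**Case 4: $J$ has a zero $s_1\in(0,p)$.** Write $N(s):=\min\{\|w(s)\|,\|x-w(s)\|\}$. The following is proved in Section 4.

**Proposition 4** *Let $k\ge4$, and suppose that $\tilde p$ and some $\bar s\in[s_1,4s_1]$ are given. Then one can find $s\in(0,p)$ with*
$$0\le-sH(s)\le\varepsilon^2N(s)^2,$$
*using $O(1+\ln\ln(1/\eta)/\ln k)$ $k$-batches for $H$ on $(0,p)$ and $O(k^2)$ further operations per batch.*

For the corresponding $\gamma$, (3) and (6) give $y_\gamma^TAy_\gamma\le0$. Since $q^Ty_\gamma>0$, we have $y_\gamma\in\mathcal F$ and $v_\gamma\in\mathcal F^*$. Their difference is $x$, so by (6) they form a certificate.

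### 3.3 Operation Counts

For a real $n\times n$ matrix, each of the following is computable deterministically in $O(n^\omega)$ operations: the characteristic polynomial [12, Theorem 1.1], the inverse when it exists [7], and a basis of the kernel [9].

**Proof of Theorem 2:** Splitting $M$ into blocks of $n$ rows, we form $A$ in $O((m+n)n^{\omega-1})$ operations. Two characteristic polynomials give
$$\chi(t):=\det(tI+A),\qquad K(t):=\det(tI+A+xx^T)-\chi(t)=\chi(t)\,x^T(tI+A)^{-1}x.$$

The polynomial $\chi$ has only real roots, and its only possible positive root is the simple root $\mu$. Lemma 2 therefore either identifies Case 1 or supplies $\bar\mu$. Since $\ln\ln(1/\eta)=O(\ell+\ln\ln n)$, this costs $O(n^2+n\ell/\ln n)$.

Case 1 takes $O(n^\omega)$ operations. Otherwise we compute $B_{\gamma_0}$ and $B_{\gamma_1}$. Since $\Gamma(e_j)=\|Be_j\|^2-B_{jj}$, a further $O(n^2)$ operations suffice either to complete Case 2 or to determine the sign of $\xi$.

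Next we write $J=P/Q$ with polynomials of degree at most $n$.

- If $\xi<0$, then $J(s)=x^T(sI+A)^{-1}x$. Take $P=K$ and $Q=\chi$.
- If $\xi>0$, then $J(s)=(\|x\|^2-x^T(I+sA)^{-1}x)/s$. Take $Q(s)=s^n\chi(1/s)$ and $P(s)=(\|x\|^2Q(s)-s^{n-1}K(1/s))/s$. This is a polynomial because $K$ has leading term $\|x\|^2t^{n-1}$.

In both cases $Q$ has only real roots, and its only positive root is the simple root $p$. The function $J$ is a sum of simple fractions with real poles and nonnegative residues, and its residue at $p$ is $\xi^2>0$. Consequently $J$ has no nonreal zeros, $J>0$ on $(p,\infty)$, $J'<0$ on $(0,p)$, and $P(p)\ne0$.

Thus $P=JQ$ has only real roots, and its only possible positive root is the simple root $s_1$. Lemma 2 with $\delta=1/16$ distinguishes Cases 3 and 4, and supplies $\bar s$, in $O(n^2)$ operations.

Finally, $H=((sP)'Q-sPQ')/Q^2$. Its numerator and denominator have degree at most $2n$, and their coefficients cost $O(n^2)$ operations. Apply Theorem 1 to both, with $k=\max\{4,\lceil(2n+1)^{1/3}\rceil\}$. Each batch for $H$ then costs $O(n)$, so Proposition 4 takes $O(n+n\ell/\ln n)$ operations. One more inversion gives $y_\gamma$ and $v_\gamma$, and Proposition 2 completes the proof. ■

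For axes-aligned cones we need to find $\bar s$ in linear time. We use a median search of the kind familiar from quadratic knapsack problems [6].

**Lemma 3** *If $p$, $\xi$ and the $b_i,x_i$ are given, then in $O(n)$ operations one can distinguish Cases 3 and 4 and, in Case 4, compute $\bar s\in[s_1,4s_1]$.*

**Proof:** Case 4 occurs exactly when $J(0+)>0$, the value $+\infty$ being allowed. This is tested directly. For $s>0$ and $b\ge0$, put
$$\varphi(s,b):=\begin{cases}1/b-s/(4b^2),&s<2b,\\ 1/s,&s\ge2b.\end{cases}$$
This function is continuous and decreasing in $s$. The inequality $(1+a)(1-a/4)\ge1$ for $0\le a\le3$ gives the lower bound in
$$\frac1{s+b}\le\varphi(s,b)\le\frac1{s/4+b}$$
when $s<2b$, and the remaining bounds are immediate. Similarly, for $0<s<p$,
$$\frac1{p-s/4}\le\frac{p+s}{p^2}\le\frac1{p-s}.$$
Hence the function
$$\tilde J(s):=\sum_{i\in\mathcal I}x_i^2\varphi(s,b_i)-\xi^2\,\frac{p+s}{p^2}$$
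satisfies $J(s)\le\tilde J(s)\le J(s/4)$ on $(0,p)$. It decreases strictly to $-\infty$ on $(0,\infty)$, so it has a unique zero $\tilde s\ge s_1$. If $4s_1<p$, then $\tilde s\le4s_1$. In every case $\bar s:=\min\{\tilde s,p\}$ lies in $[s_1,4s_1]$.

To find $\tilde s$, test the sign of $\tilde J$ at the median of the unresolved positive breakpoints $2b_i$. This determines, for at least half of them, which formula for $\varphi$ applies at $\tilde s$. Merge those terms into a running expression $c_1/s+c_2+c_3s$, and repeat. With linear-time selection [5], the total work is $O(n)$. At the end, $\tilde s$ is the positive root of a quadratic. ■

**Proof of Theorem 3:** (i) Form $A$ and reduce it to tridiagonal form by Householder reflections. If $A$ is positive semidefinite, also store the orthogonal projector onto its kernel. This costs $O((m+n)n^2)$ operations. Changing coordinates costs $O(n^2)$ per vector, so we may assume that $A$ is tridiagonal.

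Tridiagonal determinants and nonsingular tridiagonal systems take $O(n)$ operations. Thus each $B_\gamma$ costs $O(n^2)$. So do $\chi$ and $K$, by interpolation at $n+1$ points exceeding the Frobenius norm of $A$. All other steps in the proof of Theorem 2 cost $O(n^2+n\ell/\ln n)$.

(ii) Here $A=\operatorname{diag}(\lambda_1,\dots,\lambda_{n-1},-\mu)$, and we take $\bar\mu=\mu$. Since $\nu=1$, we have $\ln\ln(1/\eta)=O(\ell)$. By Lemma 3, everything outside Proposition 4 costs $O(n)$.

Estimate $\ell$ within a constant factor by repeated squaring, in $O(\ell)$ operations. Choose $k\ge4$ with $k^3=O(n)$ and
$$\ln k=\Theta\big(\min\{\ell^{1/3},\ln n\}\big).$$
Divide the terms of $H$ into $O(n/k^3)$ groups, each with fewer than $k^3/2$ terms. The sum of a group is a quotient of polynomials of degree less than $k^3$, whose denominator has no zero in $(0,p)$. Adding the fractions along a binary tree gives these polynomials in $O(k^3\ln^2k)$ operations per group.

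Preprocess all of them by Theorem 1. The total preprocessing cost is $O(n\ln^2k)$, and each batch for $H$ then costs $O(n)$. Proposition 4 gives the overall bound
$$O\Big(n\ln^2k+\frac{n\ell}{\ln k}\Big)=O\Big(n\ell^{2/3}+\frac{n\ell}{\ln n}\Big).\qquad■$$

## 4 Proof of Proposition 4

We assume Case 4 throughout. The zero of $H$, if there is one, can be arbitrarily small compared with $p$. The key point is that it is never necessary to search far below $s_1$, even for relative accuracy.

### 4.1 Properties of $H$

For $s\in(0,p)$, write $r(s):=\min\{s,p-s\}$.

**Lemma 4**

*(i) If $0<s\le s_1/2$, then $-sH(s)\le(s/s_1)N(s)^2$.*

*(ii) If $s\in(0,p)$ and $\zeta\in\mathbb C$ satisfy $|\zeta-s|\le r(s)/16$, then $|H'(\zeta)/H'(s)-1|\le1/4$.*

*(iii) If $s\in(0,p)$ and $H(s)\le0$, then $s\,r(s)|H'(s)|\le4N(s)^2$.*

**Proof:** Since $q^T(x-w)=p\xi/(p-s)$, we have
$$\frac{sp\xi^2}{(p-s)^2}\le\frac sp\|x-w\|^2.\tag{8}$$

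(i) The left side of (8) is at least $-sH(s)$, and $s_1<p$. This gives the bound in terms of $\|x-w\|$. For the bound in terms of $\|w\|$, use $J(s_1)=0$ to write
$$J(s)=(s_1-s)\Bigg[\sum_{i\in\mathcal I}\frac{x_i^2}{(s+b_i)(s_1+b_i)}+\frac{\xi^2}{(p-s)(p-s_1)}\Bigg].$$
Substituting in (6) yields
$$-sH(s)=\sum_{i\in\mathcal I}w_i^2\,\frac{s^2+b_i(2s-s_1)}{s(s_1+b_i)}+(q^Tw)^2\Bigg[1-\frac{(s_1-s)(p-s)}{s(p-s_1)}\Bigg].$$
For $s\le s_1/2$, the coefficient of each $w_i^2$ is at most $s/s_1$, and the last bracket is nonpositive. This proves (i).

(ii) We have
$$-H'(s)=2\sum_{i\in\mathcal I}\frac{b_ix_i^2}{(s+b_i)^3}+\frac{2p\xi^2}{(p-s)^3}.\tag{9}$$
All terms are nonnegative, and the last is positive. Replacing $s$ by $\zeta$ multiplies each term by a factor $(1+d)^{-3}$ with $|d|\le1/16$. Such a factor differs from $1$ by at most $(16/15)^3-1<1/4$.

(iii) Multiply (9) by $s\,r(s)$. The term with index $i$ becomes at most $2w_i^2$. The last term becomes
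$$2(q^Tw)^2\,\frac{p\,r(s)}{s(p-s)}\le4(q^Tw)^2.$$
So the total is at most $4\|w\|^2$.

On the other hand, $r(s)\le s+b_i$ and $r(s)\le p-s$. Using $H(s)\le0$ and then (8), we get
$$s\,r(s)|H'(s)|\le2s\Bigg[\sum_{i\in\mathcal I}\frac{b_ix_i^2}{(s+b_i)^2}+\frac{p\xi^2}{(p-s)^2}\Bigg]\le\frac{4sp\xi^2}{(p-s)^2}\le4\|x-w\|^2.\qquad■$$

### 4.2 Locating the Zero of $H$ by $k$-ary Search

Put $\delta:=\varepsilon^2$ and $s_0:=\delta\bar s/4$, so that $\delta s_1/4\le s_0\le\delta s_1$. If $H(s_0)\le0$, then $s_0$ satisfies Proposition 4 by Lemma 4(i), and we stop.

Otherwise $H$ has a unique zero $s^*\in(s_0,p)$. By (6), $H(s_1)<0$. Together with (7), this gives
$$s^*<\min\{s_1,(1-\eta)\tilde p\}.$$

Use the increasing change of variables
$$s(\beta):=\frac{\tilde p\,\beta}{1+\beta},\qquad\beta>0,$$
whose values lie in $(0,p)$. Let $\beta_0$ and $\beta^*$ correspond to $s_0$ and $s^*$. Then $\beta_0\ge\delta s_1/(4\tilde p)$ and $\beta^*\le s_1/(\eta\tilde p)$. Therefore
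$$\beta_0<\beta^*\le\Lambda\beta_0,\qquad\Lambda:=\frac4{\delta\eta}\le\eta^{-3}.$$

Compute $R_0:=2$ and $R_j:=R_{j-1}^k$ until $R_T\ge\Lambda$. Here $T=O(1+\ln\ln(1/\eta)/\ln k)$.

Suppose we know that $\beta^*\in[a,aR_j]$ with $j\ge1$. One batch gives the signs of $H(s(aR_{j-1}^i))$ for $i=1,\dots,k$. By monotonicity, these signs identify an interval $[a',a'R_{j-1}]$ containing $\beta^*$. Starting from $a=\beta_0$ and $j=T$, after $T$ batches we have $\beta^*\in[a,2a]$ for a known $a$.

The interval $[s(a),s(2a)]$ contains $s^*$ and has length
$$\Delta=\frac{\tilde p\,a}{(1+a)(1+2a)}.$$
Since $s^*\ge\tilde pa/(1+a)$ and $p-s^*\ge\tilde p/(1+2a)$, we have $r(s^*)\ge\Delta$. Put $\rho:=\Delta/16$. Nine ordinary bisections give $\hat s$ with $|\hat s-s^*|\le\Delta/512=\rho/32$.

### 4.3 Computing a Point with Small Relative Gap

**Proof of Proposition 4:** Suppose that the method of Section 4.2 did not stop at $s_0$. By Lemma 4(ii), the hypotheses of Lemma 1 hold for $H$, $s^*$, $\rho$ and $\hat s$. We obtain
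$$s\in[s^*,s^*+\delta\rho]$$
with $O(1+\ln\ln(1/\delta)/\ln k)$ further batches. Then $H(s)\le0$.

Moreover, $r(s)\ge r(s^*)-\rho\ge15\rho$. Hence $s-s^*\le\delta\,r(s)/15\le r(s)/16$. Parts (ii) and (iii) of Lemma 4, applied at $s$, now give
$$0\le-sH(s)\le\frac54\,s\,|H'(s)|\,(s-s^*)\le\frac\delta{12}\,s\,r(s)|H'(s)|\le\varepsilon^2N(s)^2.$$
Since $\delta\ge\eta^2$, the total number of batches is as claimed. ■

## 5 Proof of Theorem 4

Take
$$M=\begin{bmatrix}2&0&0\\0&1&0\end{bmatrix},\qquad g=(0,0,2)^T,\qquad x=(3,8,-5)^T.$$
Then $\mathcal F=\{y:\sqrt{y_1^2+y_2^2/4}\le y_3\}$ is regular. For $\gamma>1$, let
$$y:=(I+\gamma A/4)^{-1}x=\Big(\frac3{1+\gamma},\ \frac{32}{4+\gamma},\ \frac5{\gamma-1}\Big)^T.$$
After clearing denominators, the equation $y^TAy=0$ becomes
$$60\gamma^3-49\gamma^2-332\gamma-304=0.$$
This cubic is negative at $1$, so it has a root $\gamma>1$. At that root, $y\in\mathcal F$, and $y-x=-\gamma Ay/4\in\mathcal F^*$ is orthogonal to $y$. Hence $y=y^*$.

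Modulo $7$ the cubic is $4(\gamma^3+\gamma+1)$, which has no root. So $y_1^*=3/(1+\gamma)$ has degree three over $\mathbb Q$. In particular, it does not belong to the field $\mathbb K$ of real numbers obtainable from $\mathbb Q$ by field operations and square roots.

Suppose that the algorithm stops after $L$ operations on input $\sigma_0$. Consider the set of inputs $\sigma$ on which it follows the same path. This set is defined by an existential formula with $O(L)$ variables and $O(L)$ polynomials of degree at most two, with bounded integer coefficients. By quantifier elimination [1, Theorem 14.16], it is also defined by sign conditions on univariate integer polynomials whose degrees and coefficient bit lengths are $2^{O(L)}$. By Cauchy's bound, their nonzero roots have modulus at least $2^{-2^{CL}}$, for a constant $C$ depending only on the algorithm.

Assume that $\sigma_0<2^{-2^{CL}}$. Then the algorithm follows the same path for all $\sigma\in(0,\sigma_0]$. The convergent Puiseux series in $\sigma$ with coefficients in $\mathbb K$ form a field. By the binomial series, this field is closed under square roots of elements that are nonnegative for small $\sigma>0$. By induction along the path, the output coordinate $y_1(\sigma)$ is given by such a series near $0$.

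Feasibility and the bound on the gap imply
$$\|y(\sigma)-y^*\|^2\le\|y(\sigma)-x\|^2-(t^*)^2\le(t^*+\sigma)^2-(t^*)^2\to0.$$
Thus $y_1^*$ is the constant term of the series and lies in $\mathbb K$, a contradiction. Therefore $L\ge C^{-1}\log_2\log_2(1/\sigma_0)$. ■
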